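# Exponentially Many Clusterings from One Parameter: Lower Bounds for Gaussian Blurring Mean-Shift on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

In experiments, the number of clusters found by Gaussian blurring mean-shift (GBMS) falls almost monotonically as the bandwidth grows. We show that this cannot become a guarantee, even for data on a line. All results are in exact arithmetic. (1) We construct datasets of $N$ points on which varying the bandwidth yields $2^{\Omega(N)}$ clusterings after $T$ iterations, where $T$ is any sufficiently large polynomial in $N$. The clusters are collapsed, well separated and unchanged until iteration $T^2$. The count is optimal up to the constant in the exponent, and every sequence of $T^{\Omega(N)}$ of these clusterings occurs, in order, as the bandwidth grows. (2) Under the entropy stopping criterion of Carreira-Perpiñán (2006), the number of clusters returned can rise and fall $2^{N^{\Omega(1)}}$ times. (3) With no limit on the iterations, the two-cluster partition of seven explicit integers changes infinitely often, and the merge hierarchy of $N$ uniform random points changes at least $\exp(N^{2-o(1)})$ times with high probability. The common cause is that the place where two unequal clusters meet oscillates with the bandwidth.

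---

Let $x_1\le\dots\le x_N$ be real data, let $\sigma>0$ be a bandwidth and put $w(s)=e^{-s^2/2}$. An iteration of *Gaussian blurring mean-shift* (GBMS) replaces all data points simultaneously by their images under

$$f(x)=\frac{\sum_n w\big((x-x_n)/\sigma\big)\,x_n}{\sum_n w\big((x-x_n)/\sigma\big)}. \tag{1}$$

The clusters at a given iteration are the connected components obtained by joining points closer than a resolution `min_diff`. The derivative $f'$ is a weighted variance divided by $\sigma^2$, so the points keep their order. Hence there are at most $2^{N-1}$ possible clusterings.

The procedure goes back to Fukunaga and Hostetler (1975). Cheng (1995) showed that with a Gaussian kernel all points eventually meet, so it must be stopped early. Carreira-Perpiñán (2006) supplied a stopping criterion and argued that, unlike spectral clustering, the resulting method is governed by $\sigma$ alone. In his experiments the number of clusters decreased with $\sigma$ apart from rare increases, which he attributed to premature stopping. Later analyses (Chen, 2015; Yamasaki & Tanaka, 2024) treat a fixed bandwidth. We know of no earlier lower bound on how often the GBMS clustering can change with $\sigma$.

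One would most expect a positive theorem on the line. There the number of modes of a Gaussian kernel density estimate is nonincreasing in $\sigma$ (Silverman, 1981), although this fails in the plane (Carreira-Perpiñán & Williams, 2003). We show that blurring destroys this regularity.

We first find an oscillation in the merger of two clusters (section 1) and show that it survives inside a larger dataset (section 2). Chaining mergers multiplies the number of oscillations. This gives exponentially many clusterings in polynomially many iterations (section 3), and a weaker bound of the same kind under the published stopping criterion (section 4). With unlimited iterations, seven points suffice for infinitely many changes, and random data are also affected (section 5).

Running GBMS with bandwidth $\sigma$ is equivalent to multiplying the data by $\lambda=1/\sigma$ and using bandwidth 1. All proofs use this scaling.

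## 1. Where Two Clusters Meet

Place $a$ points at $x$ and $b$ points at $y=x+d$, where $d>0$ and $1\le a,b\le4$. Write $w=w(d)$ and $\kappa=a/b+b/a$. In one iteration the gap shrinks by $v(d)$ and becomes $g(d)=d-v(d)$, where

$$v(d)=d\Big(\frac{bw}{a+bw}+\frac{aw}{b+aw}\Big),\qquad g(d)=\frac{d(1-w^2)}{1+\kappa w+w^2}. \tag{2}$$

The *centre* $c=(a^2x+b^2y)/(a^2+b^2)$ moves by $\rho\,\varphi(d)$, where

$$\rho=\frac{a^2-b^2}{a^2+b^2},\qquad \varphi(d)=\frac{d\,w^2}{1+\kappa w+w^2}=v(d)\psi(d),\qquad \psi(d)=\frac{w}{\kappa+2w}. \tag{3}$$

The map $g$ is an increasing diffeomorphism of $(0,\infty)$, with $g(d)<d$ and $g(d)=O(d^3)$ at 0. Also $v(d)\asymp d\,w(d)$. Differentiating (2) shows that $-d\,v\le v'\le v/d$ and that $v$ decreases on $[3,\infty)$. The decrements $v$ along a forward orbit sum to $d$, so the iterates of $g$ satisfy

$$(g^t)'(d)\le e^{d^2}\qquad(t\ge0). \tag{4}$$

We measure time with the function $B(d)=\int_4^d ds/v(s)$. It satisfies $B(d)\asymp e^{d^2/2}/d^2$ as $d\to\infty$.

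The two clusters converge to $c+\rho H(d)$, where $H(d)=\sum_{t\ge0}\varphi(g^t(d))$. For large $d$ the relevant function is the two-sided sum

$$h(d)=\sum_{t\in\mathbb Z}\varphi(g^t(d)).$$

**Lemma 1.** *The function $h$ is positive and $C^1$, with $h\circ g=h$ and $h'(d)=O(e^{d^2})$ for $d\ge1$. If $\{a,b\}=\{1,2\}$, it is not constant.*

In particular, $h$ takes all its values on every interval $[g(d),d]$.

*Proof.* The forward terms and their derivatives decay geometrically, locally uniformly. For the backward terms take $d\ge3$. Then $(g^{-t})'(d)\le1$, and $\varphi(s)+|\varphi'(s)|=O(v(s)e^{-s})$ for $s\ge3$. As $s$ runs over the backward orbit, the intervals $[g(s),s]$ have lengths $v(s)$ and tile $[d,\infty)$. So the backward series and its derivative converge uniformly. Invariance under $g$ is clear. It extends smoothness to all $d>0$, and with (4) it gives the bound on $h'$.

For $d\ge3$, the same tiling shows that $h(d)-H(d)$ is a lower Riemann sum of the decreasing function $\psi$, with mesh at most $v(d)$. Hence

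$$\int_d^\infty\psi-\varphi(d)\;\le\;h(d)-H(d)\;\le\;\int_d^\infty\psi .$$

For $\kappa=5/2$, table 1 gives $H(3.03)-H(2.99)>0.0008$. The omitted terms total less than $10^{-6}$, because $H(d)\le d$. Therefore

$$h(3.03)-h(2.99)>0.0008-\varphi(3.03)-0.04\,\psi(2.99)>0.0008-0.00031-0.00019>0.\qquad\square$$

| $t$ | $g^t(2.99)$ | $\varphi$ | $g^t(3.03)$ | $\varphi$ |
|---|---|---|---|---|
| 0 | 2.990000 | .000381 | 3.030000 | .000304 |
| 1 | 2.906065 | .000602 | 2.954428 | .000463 |
| 2 | 2.802137 | .001038 | 2.862437 | .000759 |
| 3 | 2.668437 | .002012 | 2.746718 | .001373 |
| 4 | 2.487468 | .004583 | 2.594692 | .002843 |
| 5 | 2.225561 | .012912 | 2.383098 | .007083 |
| 6 | 1.815604 | .044272 | 2.066002 | .022089 |
| 7 | 1.151777 | .119713 | 1.555183 | .075465 |
| 8 | 0.331387 | .069660 | 0.772016 | .124866 |
| 9 | 0.008086 | .001797 | 0.101748 | .022494 |
| 10 | 0.000000 | .000000 | 0.000234 | .000052 |
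| Sum | | .25697 | | .25779 |

*Table 1.* Two orbits of (2)–(3) for $\kappa=5/2$. This is the only numerical computation that the proofs need.

## 2. Mergers Inside a Larger Dataset

A *block* $A$ is a set of consecutive data points. The *pull* on it is

$$F=\max_{x\in\operatorname{hull}A}\ \sum_{y\notin A}(1+|x-y|)^2\,w(x-y).$$

We use three facts about one iteration.

**(P1)** Each end of the hull of $A$ moves outwards by at most $F$. Indeed, only outside points attract it outwards, and the denominator of (1) is at least 1 at a data point.

**(P2)** If $\operatorname{diam}A\le1$ and $F\le1/8$, the diameter at least halves. Indeed, on the hull the variance $f'$ is at most the second moment about the midpoint, which is at most $\frac14+e^{1/2}F<\frac12$.

**(P3)** Let $|A|\le8$, and let $f_A$ be (1) computed from $A$ alone. For $x\in A$, the step $f_A(x)-x$ and its gradient with respect to the points of $A$ are $O(1)$. This is because $w(s)$ and $sw(s)$ are bounded and Lipschitz, and the denominator is at least 1. Consequently

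$$E(x):=f(x)-f_A(x)=\frac{\sum_{y\notin A}w(x-y)\,(y-f_A(x))}{\sum_{y}w(x-y)}=O(F). \tag{5}$$

Suppose the data are divided into blocks whose pulls are at most $\eta$ as long as no hull has grown by more than $\eta S$ at either end. By (P1) and induction, the pulls then stay at most $\eta$ for $S$ iterations. Every bound on pulls below is maintained in this way, with $\eta S\to0$.

The next lemma concerns an arbitrary sequence of instances, so its estimates are uniform.

**Lemma 2.** *Let $P<Q$ be adjacent blocks of $a,b\le4$ points, each of initial diameter at most $\eta$. Let $d_t$ and $c_t$ be the gap and centre computed from the two extreme points of $P\cup Q$ at iteration $t$. Suppose that the pull on $P\cup Q$ is at most $\eta$ up to iteration $S$, where*

$$d_0\to\infty,\qquad S\ge e^{d_0^2/2},\qquad \eta S\to0.$$

*Let the merging time $t^*$ be the first $t$ with $d_t\le4$. The following hold up to iteration $S$.*

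*(a) For $t<t^*$ we have $d_{t+1}=g(d_t)+\varepsilon_t$ with $\varepsilon_t=O(\eta)$, and $t^*-t\asymp1+B(d_t)$. For $t\le t^*$,*

$$B(d_t)=B(d_0)-t+\sum_{u<t}\frac{\varepsilon_u}{v(d_u)}+O(d_0^2). \tag{6}$$

*In particular $t^*=(1+o(1))B(d_0)=o(S)$.*

*(b) Each of $P$ and $Q$ keeps diameter $o(1)$, and $d_t=O(2^{t^*-t})$ for $t\ge t^*$.*

*(c) When $t-t^*\to\infty$, all points of $P\cup Q$ lie at $c_0+\rho h(d_u)+o(1)$, where $u$ is any iteration with $1\le d_u\le4$. If $\eta e^{3d_0^2/2}\to0$, one may also take $u=0$.*

*Proof.* While $d_t>4$, the pulls on $P$ and on $Q$ are at most $4(4.9)^2w(3.9)+\eta<1/8$. Their diameters therefore stay at most $\eta$, by (P2). By (P3), $d_t$ and $c_t$ follow (2)–(3) with errors $O(\eta)$.

Since $\eta=o(v(d_0))$, the gap decreases by $(1+o(1))v(d_t)$ at each such step. The bound $|v'/v|\le d$ gives

$$B(d_{t+1})-B(d_t)=\big(-1+\varepsilon_t/v(d_t)\big)\big(1+O(d_tv(d_t))\big),$$

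where the last factor lies in $[\frac12,2]$. As $\sum_t d_tv(d_t)=O(d_0^2)$, part (a) follows.

At $t^*$ the block $P\cup Q$ is within $o(1)$ of a two-cluster configuration with gap in $[3,4]$. By (P3) it follows the orbit of that configuration, to within $o(1)$, for any fixed number $k$ of steps. After a bounded number of steps its diameter is below 1, and (P2) applies from then on. Letting $k$ grow slowly gives (b).

For (c), note that $c_{t^*}=c_0+\rho\sum_{t<t^*}\varphi(d_t)+o(1)$. The terms with $d_t\ge R$ sum to at most $2\int_{R-1}^\infty\psi$, which vanishes as $R\to\infty$. For each fixed $k\in\mathbb Z$ we have $d_{t^*+k}=g^k(d_{t^*})+o(1)$. So, for $k$ growing slowly, the block at iteration $t^*+k$ lies at $c_0+\rho h(d_{t^*})+o(1)$. It stays there by (P1).

If $1\le d_u\le4$, then $0\le u-t^*=O(1)$, so $h(d_u)=h(d_{t^*})+o(1)$. Finally, Lemma 1 gives $h(d_{t+1})-h(d_t)=O(\eta e^{d_0^2})$ for $t<t^*$. Summing over $t$ proves the last claim. $\square$

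We call the location in (c) the *meeting point*. Say that an interval of values of $\lambda$ *sweeps* a closed interval $W\subset(1,4)$ if, for some fixed $u$, the map $\lambda\mapsto d_u$ sends it onto $W$, endpoints to endpoints.

**Lemma 3.** *Suppose Lemma 2 applies for all $\lambda$ in an interval $I$, with the same $P$, $Q$, starting iteration and $S$. If the merging times at the ends of $I$ differ by $M\to\infty$, then $I$ contains $\Omega(M)$ disjoint intervals that sweep $W$.*

*Proof.* Choose a constant $K_0$ such that $d_t<1$ for $t\ge t^*+K_0$. For at least $M-K_0$ values of $u$, we have $d_u<1$ at one end of $I$ and $d_u>4$ at the other. By continuity, each such $u$ gives a subinterval that sweeps $W$. On that subinterval $u-K_0<t^*\le u$. Values of $u$ at least $K_0$ apart therefore give disjoint subintervals. $\square$

From now on, $h$ denotes the function for sizes $\{1,2\}$. Blocks of equal size have $\rho=0$ and meet at their midpoint, up to $o(1)$.

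## 3. Exponentially Many Clusterings in Polynomially Many Iterations

For $z\in\{0,1\}^n$, let $|z|$ be its number of ones.

**Theorem 1.** *There is a constant $\gamma>0$ such that, for all integers $n\ge1$ and $T\ge(2n)^{1/\gamma}$, there exist*

- *a dataset of $N=24n$ points on the line,*
- *partitions $\pi_z$ of it, for $z\in\{0,1\}^n$, where $\pi_z$ has $4n+|z|$ parts and no $\pi_z$ refines another, and*
- *an interval $J\subset[\frac12,1]$ of length at most $T^{-\gamma n}$,*

*with the following property. For every sequence $z_1,\dots,z_M$ with $M\le T^{\gamma n}$, there are bandwidths $\sigma_1<\dots<\sigma_M$ in $J$ such that GBMS with bandwidth $\sigma_k$ exhibits $\pi_{z_k}$ at every iteration from $T$ to $T^2$. That is, the parts have diameter at most $2^{-T/2}\sigma_k$ and are more than $\sigma_k\sqrt{\log T}$ apart.*

The dataset is a row of triples that merge one after another. A small change in the meeting point of one triple shifts the merging time of the next by many iterations. The next meeting point then oscillates many times, by Lemma 3. In this way one real parameter sets all the meeting points independently.

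**The dataset.** Put

$$L=\sqrt{2\log T},\qquad G=L/2.1,\qquad U=e^{G^2/2}=T^{1/4.41}.$$

For $j=1,\dots,8n$, define $D_j$ by $B(D_j)=jU$. Triple $j$ consists of a single point at $jL-0.8D_j$ and a double point at $jL+0.2D_j$, so its centre is $jL$. We use scales $\lambda\in I_0=[1,1+U^{-0.8}]$.

In this section, $X\lesssim Y$ means $X\le(2n)^Ce^{CG}Y$ for an absolute constant $C$, and $\tilde O(Y)$ is a quantity of absolute value $\lesssim Y$. Only finitely many constants $C$ occur. Taking $\gamma$ small makes $T$ as large as needed and every such factor less than $U^{0.01}$.

We have $G\le D_j\le G+O(\log(nG)/G)$. The hulls of neighbouring triples are thus at least $1.1G-O(\log(nG)/G)$ apart. The pulls stay $\lesssim\eta_1:=U^{-1.21}$ for $S=\lceil U^{1.1}\rceil$ iterations, so Lemma 2 applies to every triple.

By (6), triple $j$ has merging time $t_j=jU+\tilde O(U^{0.79})$. Its meeting point is $jL-\frac35h(d_u)+o(1)$. From $t_j$ to $S$ it stays within $O(1)$ of $jL$. During that period its distance to the next triple is at least $L-0.8D_{j+1}-O(1)$, so its pull on later triples is $\lesssim\eta_2:=U^{-1.69}$.

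**Lemma 4.** *Consider two runs with scales $\lambda,\bar\lambda\in I_0$, and mark quantities of the second run with a bar. Fix $\beta>0$. For large $T$, we have $|t_j-\bar t_j|\ge U^{0.15}$ in each of two cases: $j=1$ and the two scales are the ends of $I_0$; or $j>1$ and the two meeting points of triple $j-1$ differ by at least $\beta$.*

*Proof.* A triple pulls more strongly before it merges than afterwards. We must therefore show that the earlier pull nearly cancels between the runs.

Let $d_j(t)$ be the gap of triple $j$. Put $s_j=\min(t_j,\bar t_j)$ and $s_j'=\max(t_j,\bar t_j)$. With $E_t$ as in (5), and $x$ ranging over corresponding points of the two runs, define

$$\Delta=\max_j\max_{t\le s_j}\big|B(d_j(t))-B(\bar d_j(t))\big|,\qquad \Phi=\max_j\sum_{t<s_j}\ \max_{x\in\text{triple }j}|E_t(x)-\bar E_t(x)|,$$

and $Z=U^{0.2}+\Delta+U\Phi$.

*Step 1: $Z$ controls the difference between the runs.* Lemma 2(a) gives $s_j'-s_j\lesssim Z$. Now let $t<s_j$. The derivative of $1/v$ with respect to $B$ is $-v'/v$, so

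$$\big|1/v(d_j(t))-1/v(\bar d_j(t))\big|\lesssim Z. \tag{7}$$

Let $d$ be the smaller of the two gaps. Since $B(d)\le d/v(d)$, Lemma 2(a) gives $v(d)\lesssim1/(s_j-t)$. The two gaps differ by at most $\Delta\,v(d)$.

The two centres start $\lesssim U^{-0.8}\le Z/U$ apart. The terms $E$ separate them by at most a further $\Phi\le Z/U$. The drift (3) accumulated in either run is $O(G\psi(d))\lesssim v(d)$. Since $s_j\lesssim U$, we conclude that

$$\text{corresponding points of triple }j\text{ differ by }\lesssim Z/(s_j-t). \tag{8}$$

*Step 2: bounding $Z$.* Let $x$ belong to triple $j$, and call that triple $A$. Then $E(x)=\sum_{i\ne j}E^i(x)+\tilde O(\eta_1^2)$, where

$$E^i(x)=\frac{\sum_{y\in\text{triple }i}w(x-y)(y-f_A(x))}{\sum_{y\in A}w(x-y)}.$$

Consider the convex set of configurations in which every point is within distance 1 of the initial hull of its triple. On this set $E^i$ and its gradient are $\lesssim\eta_1$, by (P3). Split $\sum_{t<s_j}|E^i_t-\bar E^i_t|$ into three ranges.

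- The terms with $t<s_i$ total $\lesssim\eta_1Z$, by (8) for triples $i$ and $j$ and a harmonic sum.
- The terms with $s_i\le t<s_i'$ total $\lesssim\eta_1Z$, because there are $\lesssim Z$ of them.
- The *late* terms, with $t\ge s_i'$, occur only for $i<j$. Each is $\lesssim\eta_2$.

Hence $\Phi\lesssim\eta_1Z+\eta_2U$. Subtracting the two instances of (6) and using (7) gives, for $t\le s_j$,

$$B(d_j(t))-B(\bar d_j(t))=\big[B(\lambda D_j)-B(\bar\lambda D_j)\big]+\sum_{u<t}\frac{\varepsilon_u-\bar\varepsilon_u}{v(d_j(u))}+\tilde O(1+\eta_1UZ). \tag{9}$$

Here $\varepsilon_u$ is $E_u$ at the double point minus $E_u$ at the single point. The bracket is $\tilde O(U^{0.2})$, and $1/v\lesssim U$. It follows that

$$Z\lesssim U^{0.2}+\eta_1UZ+\eta_2U^2=U^{0.2}+U^{-0.21}Z+U^{0.31}.$$

So $Z\lesssim U^{0.31}$ and $\eta_1UZ\lesssim U^{0.1}$.

*Step 3: the part that does not cancel.* Take $t=s_j$ in (9). Apart from the bracket and the late terms, everything is $\tilde O(U^{0.1})$. If $j=1$ there are no late terms, and the bracket has absolute value $\gtrsim U^{0.2}$.

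Let $j>1$. Late terms with $i<j-1$ involve distances above $3G$ and are negligible. The remaining ones contribute

$$\sum_{s_{j-1}'\le t<s_j}\frac{\xi_t-\bar\xi_t}{v(d_j(t))},\qquad \xi_t=E^{j-1}_t(\text{double point})-E^{j-1}_t(\text{single point}). \tag{10}$$

The first and last $U^{0.4}$ terms total $o(1)$, and we discard them. In the others, triple $j-1$ is within $o(1)$ of its meeting point in each run. By (8), the single points of triple $j$ in the two runs differ by $o(1)$.

Let $r_t\in[G,3G]$ be the distance from that meeting point to that single point. Name the runs so that $\bar r_t\ge r_t+\beta-o(1)$. The double point is at least 4 further away than the single point, so $\xi_t=w(r_t)e^{o(G)}$, and likewise for $\bar\xi_t$. Thus $0<\bar\xi_t\le\xi_t/2$, and all remaining terms of (10) are positive.

For $(j-0.9)U\le t\le(j-0.1)U$, Lemma 2(a) gives $d_j(t)\ge G$. Then $1/v\gtrsim U$, and $r_t\le1.3G+O(1)$, so $\xi_t\gtrsim\eta_2$. The sum (10) is therefore $\gtrsim\eta_2U^2=U^{0.31}$, which dominates the bracket.

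In both cases the two values of $B$ at iteration $s_j$ differ by at least $U^{0.18}$. One of them is $O(1)$. By Lemma 2(a), the other run needs at least $U^{0.15}$ further iterations. $\square$

*Proof of Theorem 1.* By Lemma 1, the range of $-\frac35h$ on $(1,4)$ contains an interval $[\theta-2\alpha,\theta+2\alpha]$ with $\alpha>0$. For $k\in\{-1,0,1\}$, choose an interval $W_k\subset(1,4)$ that $-\frac35h$ maps onto

$$[\theta+(k-0.1)\alpha,\ \theta+(k+0.1)\alpha],$$

endpoints to endpoints.

Suppose an interval of scales sweeps $W_k$ for triple $j$. Throughout it, that triple meets within $0.1\alpha+o(1)$ of $jL+\theta+k\alpha$; we say the triple has *label* $k$. At the two ends of the interval the meeting points differ by $0.2\alpha-o(1)$. By Lemmas 4 and 3, for any $k'$ the interval contains at least $U^{0.1}$ disjoint intervals that sweep $W_{k'}$ for triple $j+1$. The same holds for $I_0$ and triple 1. So labels can be prescribed one triple at a time, with at least $U^{0.1}$ choices of subinterval at each step.

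To define $\pi_z$, group the first $2n$ triples into consecutive pairs. Divide the remaining triples into $n$ runs of six, and group the $i$th run as

$$\{1,2\},\{3,4\},\{5,6\}\ \text{ if }z_i=0,\qquad \{1\},\{2,3\},\{4\},\{5,6\}\ \text{ if }z_i=1.$$

This gives $4n+|z|$ parts, and no $\pi_z$ refines another. Label the left and right members of a pair $+1$ and $-1$, and label unpaired triples 0.

Prescribe the first $n$ labels and keep the shortest resulting interval. Its image under $\lambda\mapsto1/\lambda$ is $J$, which has length at most $U^{-0.1n}$. The next $n$ labels give at least $U^{0.1n}$ disjoint subintervals. For $\gamma\le1/45$, these two bounds are the ones claimed. Order the subintervals by bandwidth. In the $k$th, prescribe the remaining labels according to $z_k$ and choose $\sigma_k$ accordingly.

It remains to follow this run beyond iteration $S$. Each triple then has diameter $O(2^{-S/2})$. Paired triples are at most $L-1.8\alpha+o(1)$ apart. All other neighbours are at least $L+0.8\alpha-o(1)$ apart, because no two unpaired triples are adjacent.

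Take the parts of $\pi_{z_k}$ as blocks. Their pulls stay below $w(L+\alpha/2)=o(1/T)$ until iteration $T$. By Lemma 2, each pair merges within $o(T)$ iterations and meets at its midpoint, up to $o(1)$. At iteration $T$, all parts have diameter at most $2^{-T/2}$, by Lemma 2(b) and (P2). They are at least $1.5L-O(1)$ apart, so their pulls are below $T^{-2.2}$. Facts (P1) and (P2) preserve this state until iteration $T^2$. $\square$

Thus the number of clusters can rise and fall by $N/24$, and can do so $T^{\Omega(N)}$ times. Any stopping rule that halts between iterations $T$ and $T^2$ sees all these changes.

## 4. The Entropy Stopping Criterion

The criterion of Carreira-Perpiñán (2006) examines the lengths of the $N$ steps taken in an iteration. It forms their histogram, with $0.9N$ equal bins between 0 and the longest step. It stops when the entropy of the histogram changes by less than $10^{-8}$, or when the mean step is below `tol`.

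On the dataset of section 3 this criterion may stop too soon to see the effect. Adding distant points keeps it running for the right length of time.

**Theorem 2.** *Run unaccelerated GBMS with this criterion, `tol` $=10^{-3}$ and `min_diff` $=10^{-2}$. There is $\gamma'>0$ such that, for infinitely many $N$, some dataset of $N$ points on the line has an increasing sequence of at least $2^{N^{\gamma'}}$ bandwidths with the following properties. Each run stops within $N$ iterations. The clusterings returned are pairwise different. The number of clusters alternately rises and falls by at least $N^{\gamma'}$.*

*Proof.* Take $T$ large and $n=\lfloor T^\gamma/2\rfloor$. Let $N\sim T^{1.05}$ be a multiple of 20, and let $K=0.9N$ be the number of bins.

When one point faces three coincident points at distance $d$, its step is $\ell(d)=3d/(3+e^{d^2/2})$. This function is strictly log-concave, with a unique maximum $\mu_0=\ell(d^*)$. Let $g$ be the map (2) for sizes 3 and 1. Choose $\mu_1<\mu_0$ larger than $\ell(g^i(d^*))$ for all integers $i\ne0$, and larger than $\max_d 2d/(2+e^{d^2/2})$, which exceeds $\frac12$. Put $\mu=(\mu_0+\mu_1)/2$.

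The dataset has four components.

1. The dataset of Theorem 1, rescaled so that $J\subset[1-T^{-10},1+T^{-10}]$.
2. A *clock* of $T+1$ groups. Group $k=0,\dots,T$ has one point at distance $g^{-2k}(d^*)$ from three coincident points.
3. A *probe* of two locations with $N/4$ points each. Their distance, of order $\sqrt{\log N}$, is chosen so that each has initial step $\mu/K$ at bandwidth 1.
4. All remaining points, at one location.

Place the components, and the clock groups, far apart. By continuity, their mutual effect over $3T$ iterations can be made arbitrarily small, uniformly on $J$. We use the bandwidths supplied by Theorem 1.

The largest clock gap $d$ satisfies $B(d)\asymp T$, so $e^{d^2}=o(T^3)$. By (4), all clock gaps stay within $O(T^{-6})$ of their values at bandwidth 1. Over $3T$ iterations the probe gap changes by $O(T/N)$, so its steps stay $(\mu+o(1))/K$. By Lemma 2(b) and (P3), each step in component 1 is at most $o(1)$ more than a two-cluster step with size ratio $2{:}1$ or $1{:}1$. It is therefore below $\mu_1$.

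Consider the steps taken from iteration $t\le2T$. If $t$ is even, the longest is $\mu_0+o(1)$, so the probe falls in the first bin. That bin then holds all but $O(T)$ points, and the entropy is $O((T/N)\log N)=o(1)$. If $t$ is odd, the longest step is at most $\mu_1+o(1)$, so the probe is outside the first bin. That bin then has frequency $\frac12-o(1)$, and the entropy is at least $\log2-o(1)$. So the entropy test does not stop the run in this period.

From iteration $2.5T$ on, all steps outside the probe are $O(T^{-2.2})=o(K^{-2})$. The probe fills the last bin and all other points fill the first. The entropy is exactly $\log2$, and the run stops by iteration $3T\le N$.

Now multiply the data and the bandwidths by $N$. This leaves the entropies unchanged. The mean step exceeds $N\mu/(3K)>$ `tol`, so the other test never applies. The run therefore stops between iterations $2T$ and $3T$.

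At that time component 1 is clustered as $\pi_z$, and components 3 and 4 give three clusters. By (P2), all but $O(\log N)$ clock groups have collapsed below `min_diff`. The number of clusters is thus $4n+T+|z|+O(\log N)$. Apply Theorem 1 to $2^{\lfloor n/3\rfloor}$ distinct strings whose weights are alternately at most $n/3$ and at least $2n/3$. Since $n=N^{\Omega(1)}$, the result follows. $\square$

## 5. Seven Points, and Random Data

Left running, GBMS passes through a hierarchy of clusterings, from which a stopping rule selects one. The next two results concern this hierarchy, so they do not depend on any stopping rule.

**Theorem 3.** *Take the dataset $\{-31,-31,-26,\ 0,\ 22,32,32\}$ and any `min_diff` in $[\sigma/100,1]$. There are bandwidths $\sigma_1>\sigma_2>\dots\to0$ at each of which GBMS passes through exactly one partition into two clusters. This partition puts $0$ with the negative points for odd $k$, and with the positive points for even $k$.*

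*Proof.* Let $\lambda\to\infty$, and take the two triples and the origin as blocks. The gaps are at least $22\lambda$, so the pulls stay below $\eta=e^{-200\lambda^2}$ for $S=\lceil e^{51\lambda^2}\rceil$ iterations. Lemma 2(c) applies to both triples with $u=0$. At iteration $S$ the three blocks lie, up to $o(1)$, at

$$-30\lambda+\tfrac35h(5\lambda),\qquad 0,\qquad 30\lambda-\tfrac35h(10\lambda).$$

Let $\alpha=(\max h-\min h)/3>0$, and suppose $h(5\lambda)-h(10\lambda)\ge\alpha$. The left gap $d$ is then shorter than the right gap by at least $0.6\alpha-o(1)$. Take the first four and the last three points as blocks. Their pulls stay below $w(d+\alpha/2)=o(e^{-d^2/2})$ for $\lceil e^{d^2/2}\rceil$ iterations. By Lemma 2, the origin merges with the left triple while the right triple stays far away.

Lemma 2(b), applied to the last merger, and then (P2) show that neither of these two groups ever splits. So this is the only two-cluster partition. Symmetrically, the origin joins the right triple if $h(10\lambda)-h(5\lambda)\ge\alpha$.

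There are arbitrarily large $\lambda_0$ with $h(5\lambda_0)=(\max h+\min h)/2$. Let $10\lambda$ range over $[g(10\lambda_0),10\lambda_0]$, which has length $O(\lambda_0e^{-50\lambda_0^2})$. Then $h(10\lambda)$ takes all its values. By Lemma 1, $h(5\lambda)$ changes by only $O(\lambda_0e^{-25\lambda_0^2})$. Both outcomes therefore occur for arbitrarily large $\lambda$. $\square$

This example has an exact tie between two distances. Near ties, which random data contain, already give very many changes.

Fix `min_diff` $=\sigma/100$. Say that a dataset has *$M$ alternations* if it has consecutive points $y_1<\dots<y_5$ and $M$ increasing bandwidths at which the first cluster to strictly contain $\{y_2,y_3,y_4\}$ is alternately $\{y_1,\dots,y_4\}$ and $\{y_2,\dots,y_5\}$.

**Theorem 4.** *There is $\gamma''>0$ such that, for $N\ge7$ and $0<\epsilon\le\gamma''/\sqrt{\log N}$, a sample of $N$ independent uniform points in $[0,1]$ has at least $\exp(\gamma''/\epsilon^2)$ alternations with probability at least $1-e^{-\gamma''\epsilon N}$.*

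Taking $\epsilon=(\log N)/N$ gives at least $\exp(N^{2-o(1)})$ alternations with probability tending to 1. Letting $\epsilon\to0$ shows that the expected number of alternations is infinite for every $N\ge7$.

*Proof.* Up to a common scale factor, which is irrelevant, the gaps between consecutive points are independent standard exponentials. For consecutive points $y_0<\dots<y_6$, put

$$c=(2y_2+2y_3+y_4)/5,\qquad \zeta=(y_1+y_5)/2-c.$$

Call these points *good* if

$$y_1-y_0,\ y_6-y_5\ge100,\quad y_2-y_1\in[30,31],\quad y_3-y_2\in[1,2],\quad y_4-y_3\in[5,6],\quad \zeta\in[\epsilon/2,\epsilon].$$

Given the other gaps, the last condition confines $y_5-y_4$ to an interval of length $\epsilon$ inside $[26,30]$. So the probability of being good is $\Omega(\epsilon)$. There are $\lfloor(N-1)/6\rfloor$ independent groups of six gaps, and one of them is good with the stated probability.

Fix a good group. Choose an interval $[h_0-2\alpha,h_0+2\alpha]$ in the range of $h$, with $0<\alpha\le h_0/1000$. Let $I=[\lambda_-,\lambda_+]$ be the set of $\lambda$ with $|\frac53\zeta\lambda-h_0|\le\alpha$. On $I$ we have $\lambda\asymp1/\epsilon$. For small $\gamma''$ we also have $N\le e^{\lambda^2}$, so the pull across each outer gap is below $e^{-4000\lambda^2}$.

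First apply Lemma 2 to $y_2$ and $y_3$, with $S=\lceil e^{3\lambda_+^2}\rceil$ and $\eta=e^{-12\lambda^2}$. They meet at their midpoint, up to $o(1)$. Then apply it to this pair and $y_4$, with $S=\lceil e^{25\lambda_+^2}\rceil$ and $\eta=e^{-300\lambda^2}$. The initial gap is $\lambda D+o(1)$ for a fixed $D\in[5.5,7]$. The meeting point lies at signed distance

$$\tfrac35h(d_u)-\zeta\lambda+o(1)$$

from the midpoint of $\lambda y_1$ and $\lambda y_5$.

By Lemma 2(a), the times of this second merger at the two ends of $I$ differ by at least $e^{15\lambda_+^2}$. Choose $W\subset(1,4)$ with $h=h_0\pm2\alpha$ at its ends. Lemma 3 gives $\exp(\Omega(1/\epsilon^2))$ disjoint intervals that sweep $W$.

At the two ends of each such interval, the triple lies on opposite sides of the midpoint, at distance at least $0.6\alpha-o(1)$. As in the proof of Theorem 3, it then merges with the nearer of $y_1$ and $y_5$. Choosing one suitable end from each interval gives the alternations. $\square$

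## 6. Discussion

The closest lower bounds we know come from data-driven algorithm design. Balcan et al. (2017) prove that a one-parameter family of linkage algorithms has pseudo-dimension $\Theta(N)$. Balcan and Sharma (2021) prove an $\Omega(N)$ bound for the Gaussian bandwidth in graph-based semi-supervised learning. Both make an output oscillate exponentially often by tailoring pairwise distances, and section 3 shares their aim of multiplying oscillations level by level. In our examples the points lie on a line. The number of changes is $T^{\Omega(N)}$, has no bound in terms of $N$ alone, and remains very large for random data.

Several ingredients have precedents. Exponentially slow, successive mergers occur in a related continuous-time model (Geshkovski et al., 2024). Huguet et al. (2022) relate blurring processes to agglomerative clustering. The function $B$ is an approximate Abel coordinate, a standard device in iteration theory. Nearly constant invariant functions such as $h$ are familiar from branching processes (Harris, 1948), and Fiedler and Scheurle (1996) study tiny oscillations caused by discretising a flow.

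Theorem 3 also limits the analogy between GBMS and spectral clustering. Where the second eigenvalue of the normalised affinity matrix is simple, the bipartition given by the signs of its eigenvector is definable in the real exponential field. Every subset of the line definable in that field is a finite union of points and intervals (Wilkie, 1996). So the spectral bipartition changes only finitely often with $\sigma$. The same argument applies to GBMS with a fixed iteration budget, which shows that Theorem 3 needs an unbounded number of iterations.

Our results are limits on what can be guaranteed, and they do not predict the behaviour on typical images. The displacement certified by Lemma 1 is only about $2\times10^{-4}\sigma$, and the constants in Theorems 1 and 2 are far from practical. Theorems 3 and 4 use exponentially long runs. The count $2^{\Omega(N)}$ of distinct clusterings is optimal up to the constant in the exponent, but we have no upper bound matching the count $T^{\Omega(N)}$ of changes.

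## 7. Conclusion

The place where two unequal clusters meet depends on the phase of the discrete iteration at which they arrive, and this phase turns rapidly with the bandwidth. On the line, this is enough for the bandwidth to select among exponentially many stable clusterings, in any order, within polynomially many iterations. Large oscillations persist under the entropy stopping criterion. With unlimited iterations they appear in the merge hierarchy itself, for seven fixed points and for random data. A guarantee that the bandwidth controls the granularity of GBMS will therefore need assumptions on the data or a change to the algorithm.
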